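\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{Counterfactual Functionals under a Multiplicative IV Model\\ for Ordered, Continuous and Multivariate Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplicative instrumental variable (MIV) model identifies causal effects under unmeasured confounding without restricting effect heterogeneity. For a binary treatment and a binary instrument, \citet{lee2025} showed that it identifies the law of the treatment-free outcome among the treated, and asked whether this extends to non-binary or continuous variables. We show that it does. If the survival function of the dose $A$ factorizes in the instrument and the confounder, then a Wald ratio of hazards identifies the law of $Y^a$ given $A>a$. The dose may have any distribution on the line, the instrument is arbitrary, and two instrument values suffice. We prove that the factorization is necessary for this formula, and we find all its testable implications for finite instruments. We give multiply robust estimators, which are efficient for a binary instrument, and uniformly valid asymptotic confidence sets. For partially ordered and multivariate treatments we obtain an exact rank condition for identification.
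\end{abstract}

\section{Introduction}

When people choose their own treatment, those who choose differently may also differ in ways the data do not record. An instrumental variable (IV) helps because it shifts the treatment, is unrelated to these hidden differences, and has no other route to the outcome. However, many treatments come in amounts, while the available instrument often takes only two values.

Suppose, for example, that a lottery awards a transport subsidy to some participants in a training program, and that the treatment is the number of hours attended. A participant stops when she no longer wishes to continue, which depends on her motivation, or when a logistical obstacle arises, which depends on the subsidy. We may ask how earnings would change if the program were cut to $a$ hours. The people affected are those who now attend more than $a$ hours, and their earnings after exactly $a$ hours are never observed.

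The core IV conditions alone do not answer such questions. For a binary treatment, \citet{liu2025} add the condition that the probability of treatment is a product of an instrument factor and a confounder factor. Under this \emph{multiplicative IV model} (MIV), \citet[Theorem~1]{lee2025} identify every moment of the treatment-free outcome among the treated. They leave non-binary and continuous treatments and instruments as an open question.

In this work we answer that question by placing the product structure on the survival function of the dose. For a binary treatment this is the same assumption as theirs, and their theorem is a special case of ours. The extension rests on one fact: under the product structure, the instrument stays independent of the confounder among the units who reach any given dose. A single instrument can therefore be reused at every dose.

\subsection{Notations}
All variables take values in standard Borel spaces. We write $a\wedge a'$ for a minimum, $F(a-)$ for a left limit, $F(da)$ for a Stieltjes measure, $|\cdot|$ for the Euclidean norm or the variation of a signed measure, and $[k]=\{1,\dots,k\}$. The letter $c$ denotes a positive constant, and $\lesssim$ hides a constant factor. When the instrument is finite-valued, each of its values has positive probability given the covariates.

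\subsection{Problem setup}

We observe $n$ independent copies of $O=(X,Z,A,Y)\sim P$, with covariates $X$, an arbitrary instrument $Z$, a dose $A\in\A\subset\R$ and an outcome $Y$. Let $U$ be the unmeasured confounder and $Y^a$ the counterfactual outcome at dose $a$. Fix the largest dose of interest $\tau\in\A$, and let $\A_0=\A\cap(-\infty,\tau]$.

\begin{assumption}\label{asm:iv}
There is a probability kernel $f(dy\mid a,u,x)$ such that:
\begin{enumerate}
\item $Y\mid A,Z,U,X\sim f(\cdot\mid A,U,X)$ on $\{A\le\tau\}$ (consistency);
\item $Y^a\mid A,Z,U,X\sim f(\cdot\mid a,U,X)$ for each $a\in\A_0$ (weak ignorability and exclusion);
\item $U\indep Z\mid X$ (IV independence);
\item $\PP(A\ge\tau\mid Z,X)>0$ and $\PP(A>\tau\mid X)>0$ almost surely (positivity).
\end{enumerate}
\end{assumption}

For countable $\A$, parts 1 and 2 follow from $Y=Y^A$ and $(A,Z)\indep Y^a\mid U,X$. In general they hold if $Y=Y^A$ and $Y^a=y(a,U,X,\varepsilon)$ on $\A_0$, with $y$ measurable and $\varepsilon$ independent noise. All models constructed in our proofs can be realized in this way. No smoothness or shape is imposed on $f$, and outcomes at doses above $\tau$ may depend directly on $Z$.

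Let $C$ be a \emph{dose cap}, drawn independently of everything else given $X$ from a known law $\kappa(a,X)\nu(da)$, where $\nu$ is a finite measure on $\A_0$. Our target is the solution $\beta^*\in\R^d$ of
\begin{equation}\label{eq:target}
h(\beta,P):=\E\big[M(Y^C,\beta)\One{A>C}\big]=\int \E\big[M(Y^a,\beta)\One{A>a}\kappa(a,X)\big]\nu(da)=0,
\end{equation}
where $M$ is an $\R^d$-valued moment function and the integral serves as the definition. Examples include the following.

\paragraph{Effects on the treated.} If $\A=\{0,1\}$ and $C=\tau=0$, then \eqref{eq:target} reads $\E[M(Y^0,\beta)\mid A=1]=0$. This is the target of \citet{lee2025}.

\paragraph{Average and quantile effects of a cap.} The choices $M=y-\beta$ and $M=\One{y\le\beta}-p$ give the mean and the $p$-quantile of the capped outcome among those affected. They can be compared with the law of $Y$ given $A>C$, which is determined by $P$.

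\paragraph{Outcome distribution under a cap.} The population law of the outcome after capping is $\PP(Y^{A\wedge C}\le y)=\PP(Y\le y,A\le C)+\PP(Y^C\le y,A>C)$. Only the last term requires identification.

\subsection{Main contributions}

\paragraph{Identification for any real-valued treatment.} Theorem~\ref{thm:id} extends the identification theorem of \citet{lee2025} to discrete, continuous and mixed doses, and to arbitrary instruments. Theorem~\ref{thm:sharp} gives three converses. In particular, adding any other treatment mechanism with a relevant binary instrument to the model destroys identification.

\paragraph{Efficient estimation and inference.} Theorems~\ref{thm:eif} and~\ref{thm:cov} extend their influence function, multiple robustness and coverage results. They also yield inference at a single value of a continuous dose.

\paragraph{Treatments without a total order.} Theorem~\ref{thm:rank} gives a necessary and sufficient rank condition for finite partially ordered treatments and for vectors of continuous doses. It determines how many instrument values are needed. For ordered doses, it also shows that caps are the only identified dose-modification policies.

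\subsection{Related work}

A multiplicative treatment model appears in \citet{hernan2006}, and the MIV model is due to \citet{liu2025}. Our closest predecessor is \citet{lee2025}, whose proof uses $U\indep Z\mid A=1,X$. We use this independence at all doses, and we adopt their test-inversion approach. \citet{zhang2025} already allow general instruments when the selection variable is binary. \citet[Appendix~B.1]{chen2025} allow general instruments and impose a multiplicative condition on a categorical treatment one level at a time. \citet{liu2026} study a quasi-instrument version of the model. To our knowledge, none of these results covers a continuous treatment.

For continuous treatments, \citet{chen2026} extend the additive model of \citet{wang2018} and identify the population dose-response curve. Their formula divides by a contrast of treatment densities. Since densities must cross, a binary instrument cannot be relevant at every dose (their Proposition~2.2). Our formula divides by a contrast of hazards, which need not cross. The two models are not nested and have different targets. Other approaches with binary instruments identify a weighted average of effects under monotonicity \citep{angrist1995}, require scalar unobservables \citep{dhault2015,torgovitsky2015}, or restrict a copula \citep{cfhw2024}.

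That additive hazards preserve independence within risk sets is well known in survival analysis \citep{aalen1989,vansteelandt2014}. Caps are interventions that depend on the natural value of treatment, as studied without an instrument by \citet{young2014}. Our rank condition is similar in form to the criterion of \citet{heckman2018} for response types. \citet{leesalanie2018} treat multiple-threshold selection using continuous instruments.

\section{Main results}

Section~\ref{sec:id} presents the model, the identification theorem and its converses. Sections~\ref{sec:est} and~\ref{sec:func} treat inference on the moment equation and on its solution. Section~\ref{sec:ext} removes the total order on treatments.

\subsection{Multiplicative IV model for a general dose}\label{sec:id}

\begin{assumption}[Multiplicative IV model]\label{asm:miv}
For each $a\le\tau$ there are nonnegative measurable functions $g_1(a,\cdot)$ and $g_2(a,\cdot)$ such that, almost surely,
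\[\PP(A>a\mid Z,U,X)=g_1(a,Z,X)\,g_2(a,U,X).\]
\end{assumption}

The assumption holds if $A=D\wedge V$ for a demand $D$ and a supply $V$ with $(D,U)\indep(V,Z)\mid X$, as in the training example. It also holds if a continuous dose has hazard $\alpha_1(a,Z,X)+\alpha_2(a,U,X)$, for arbitrary functions $\alpha_1,\alpha_2$. Table~\ref{tab} compares it with earlier models.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
Model & Treatment & Instrument & Identified law\\\hline\hline
MIV \citep{lee2025} & binary & binary & $Y^0\mid A=1$\\
MIV \citep{zhang2025} & binary & general & $Y^0\mid A=1$\\
Additive \citep{chen2026} & continuous & densities must differ at $a$ & $Y^a$\\\hline
Theorem~\ref{thm:id} & any law on $\R$ & hazards must differ at $a$ & $Y^a\mid A>a$\\
Theorem~\ref{thm:rank} & finite, partially ordered & rank condition & $Y^a\mid A\succeq a'$\\
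Theorem~\ref{thm:rank} & continuous in $\R^k$ & rank condition & $Y^a\mid A>a$\\\hline
\end{tabular}
\caption{IV models that exclude an instrument--confounder interaction, and what they identify.}\label{tab}
\end{table}

For $a\in\A_0$, define two observable hazard measures and the counterfactual kernel of interest:
\begin{gather*}
\Lambda_z(da\mid x)=\frac{\PP(A\in da\mid Z=z,X=x)}{\PP(A\ge a\mid Z=z,X=x)},\qquad
\Gamma_z(da,dy\mid x)=\frac{\PP(A\in da,Y\in dy\mid Z=z,X=x)}{\PP(A\ge a\mid Z=z,X=x)},\\
Q(dy\mid a,x)=\PP(Y^a\in dy\mid A>a,X=x).
\end{gather*}
Let $m_z(a,x)=\E[M(Y,\beta)\mid A=a,Z=z,X=x]$ and $q(a,x)=\int M(y,\beta)Q(dy\mid a,x)$. We suppress $\beta$ in these functions and assume that all expectations of $M$ exist.

\begin{theorem}\label{thm:id}
Under Assumptions~\ref{asm:iv} and~\ref{asm:miv}, for almost every $x$ and $P_{Z\mid x}\otimes P_{Z\mid x}$-almost every $(z,z')$,
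\begin{equation}\label{eq:id}
(\Gamma_z-\Gamma_{z'})(da,dy\mid x)=Q(dy\mid a,x)\,(\Lambda_z-\Lambda_{z'})(da\mid x).
\end{equation}
Thus $Q(\cdot\mid a,x)$ is identified for $|\Lambda_z-\Lambda_{z'}|$-almost every $a$.

Suppose further that $\Lambda_z(da\mid x)=\lambda_z(a,x)\nu(da)$, and that $\lambda_Z(a,x)$ is non-degenerate given $X=x$ wherever $\kappa(a,x)>0$. Then the law of $Y^C$ given $A>C$ is identified. For a binary instrument,
\begin{equation}\label{eq:wald}
h(\beta,P)=\E\int\frac{\lambda_1m_1-\lambda_0m_0}{\lambda_1-\lambda_0}(a,X)\;\PP(A>a\mid X)\,\kappa(a,X)\,\nu(da).
\end{equation}
\end{theorem}

If $\A=\{0,1\}$ and $\nu$ is the point mass at $0$, then $\lambda_z=\PP(A=0\mid Z=z,X)$ and $\lambda_zm_z=\E[M(Y,\beta)(1-A)\mid Z=z,X]$. In this case \eqref{eq:wald} is Theorem~1 of \citet{lee2025}; their $h$ has the opposite sign. The general case does not follow by applying that theorem to the treatment $\One{A>a}$. The instrument moves units between doses below $a$, so exclusion fails for the dichotomized treatment.

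As an illustration, let $U$ be standard exponential, let $Z$ be binary, let $A\mid Z,U$ be exponential with rate $Z+U$, and let $Y^a=aU$. For $M=y$,
\[\lambda_z(a)=z+\frac1{1+a},\qquad \lambda_z(a)m_z(a)=\frac{az}{1+a}+\frac{2a}{(1+a)^2}.\]
The hazard contrast equals one at every dose. The ratio in \eqref{eq:wald} is $a/(1+a)=\E[Y^a\mid A>a]$, whereas the confounded regression $m_0(a)$ is twice as large.

We next show that Theorem~\ref{thm:id} is sharp. Within a stratum of $X$, a \emph{treatment mechanism} is a law of $(Z,U,A)$ satisfying parts 3 and 4 of Assumption~\ref{asm:iv}. An \emph{MIV model} is a full-data law satisfying Assumptions~\ref{asm:iv} and~\ref{asm:miv}.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] \emph{Necessity.} A treatment mechanism yields \eqref{eq:id} for every outcome kernel $f$ on $\{0,1\}$ if and only if it satisfies Assumption~\ref{asm:miv}.
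\item[(ii)] \emph{Testable implications.} Let $Z$ be finite-valued and let $P$ satisfy positivity. Then $P$ is generated by an MIV model if and only if \eqref{eq:id} holds for some probability kernel $Q$. Every such $Q$ is the counterfactual kernel of an MIV model that generates $P$.
\item[(iii)] \emph{Maximality.} Consider a treatment mechanism with binary $Z$ and $\Lambda_0+\Lambda_1\ll|\Lambda_1-\Lambda_0|$ that violates Assumption~\ref{asm:miv}. For some outcome kernel on $\{0,1\}$, its observed law is also generated by an MIV model whose kernel $Q$ is different on a set of positive $|\Lambda_1-\Lambda_0|$-measure.
\end{enumerate}
\end{theorem}

By (ii), $Q$ is arbitrary at doses where all the hazards agree, so relevance cannot be dropped. For binary $Z$, the only testable restriction is that $\Gamma_1-\Gamma_0$ has, at each dose, a single sign in $y$. This is a hazard analogue of the inequalities of \citet{balke1997} and \citet{kitagawa2015}.

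\subsection{Efficient estimation of the moment equation}\label{sec:est}

Fix $\beta$ and assume that the hazards $\lambda_z$ exist. By \eqref{eq:id}, there is a function $r(a,x)$ such that
\begin{equation}\label{eq:line}
\lambda_z(a,x)\,m_z(a,x)=q(a,x)\,\lambda_z(a,x)+r(a,x)\quad\text{almost everywhere}.
\end{equation}
Choose a known scalar summary $T=T(a,Z,X)$ of the instrument, with $T=Z$ in the binary case. Define
\[e(a,X)=\E[T\mid A\ge a,X],\qquad b(a,X)=\frac{\PP(A>a\mid A\ge a,X)}{\operatorname{Cov}\{T,\lambda_Z(a,X)\mid A\ge a,X\}}.\]
We require the covariance to be nonzero where $\kappa>0$, and set $b=0$ elsewhere. With $\eta=(q,r,e,b)$ and $\omega(a,Z,X)=\kappa\, b\,(T-e)$, our score is
\begin{multline}\label{eq:score}
\phi(\beta,O,\eta)=\int\One{A>a}\,q(a,X)\kappa(a,X)\,\nu(da)+\One{A\le\tau}\,\omega(A,Z,X)\{M(Y,\beta)-q(A,X)\}\\
-\int\One{A\ge a}\,\omega(a,Z,X)\,r(a,X)\,\nu(da).
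\end{multline}
For a function $g(a,Z,X)$, write $\langle g\rangle=\E\int\One{A\ge a}\,g\,\kappa\,d\nu$ and $\|g\|=\langle|g|^2\rangle^{1/2}$.

\begin{theorem}\label{thm:eif}
Suppose Assumptions~\ref{asm:iv} and~\ref{asm:miv} hold and $M,T,\lambda,\kappa,b$ are bounded. For any bounded $\bar\eta=(\bar q,\bar r,\bar e,\bar b)$,
\begin{equation}\label{eq:rem}
\E\,\phi(\beta,O,\bar\eta)-h(\beta,P)=\Big\langle\bar b(\bar e-e)\big\{\lambda_Z(\bar q-q)+\bar r-r\big\}-(\bar b-b)(T-e)\lambda_Z(\bar q-q)\Big\rangle.
\end{equation}
If $Z$ is binary, $|\lambda_1-\lambda_0|\ge c$ and $c\le e\le1-c$, then $\phi(\beta,O,\eta)-h(\beta,P)$ is the efficient influence function of \eqref{eq:wald} in the nonparametric model. If also $Q(dy\mid a,x)\nu(da)\ge c\,\Gamma_z(da,dy\mid x)$ for $z=0,1$, then it is the efficient influence function in the MIV model as well.
\end{theorem}

The last condition says that the inequalities of Theorem~\ref{thm:sharp}(ii) are slack. For binary $A$ and $Z$, the centered score equals the influence function of \citet[Theorem~2]{lee2025} up to sign. The next statement can be read off \eqref{eq:rem}.

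\begin{corollary}[Multiple robustness]
The score has mean $h(\beta,P)$ whenever one of the pairs $(q,e)$, $(q,r)$ or $(b,e)$ is correctly specified.
\end{corollary}

\subsubsection{Procedure with cross-fitting}

Following \citet{chernozhukov2018}, split the sample into a fixed number of folds of nearly equal size. Let $\hat\phi_i=\phi(\beta,O_i,\hat\eta)$, where $\hat\eta$ is trained on the folds that do not contain $i$. Let $\hat h(\beta)$ and $\hat\Sigma(\beta)$ be the sample mean and covariance of the $\hat\phi_i$.

Let $\mathcal P_n$ be a family of laws generated by MIV models. The cap density $\kappa$ may depend on $n$, and $\beta$ may depend on $n$ and $P$.

\begin{assumption}\label{asm:reg}
There are numbers $B_n\ge1$ with $\kappa\le B_n=o(n)$ such that, along every sequence $P_n\in\mathcal P_n$ and for every fold:
\begin{enumerate}
\item $M,T,\lambda,b$ and $\hat\eta$ are bounded by a constant;
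\item $\|\hat\eta-\eta\|=o_P(1)$ and $\big\langle|\hat q-q||\hat b-b|+|\hat q-q||\hat e-e|+|\hat r-r||\hat e-e|\big\rangle=o_P(\sqrt{B_n/n})$;
\item $\operatorname{Var}\{\phi(\beta,O,\eta)\}\succeq cB_nI_d$.
\end{enumerate}
\end{assumption}

For a fixed cap density $B_n$ is constant, and part 2 holds if $\|\hat\eta-\eta\|=o_P(n^{-1/4})$. Part 3 holds if $\operatorname{Var}(M\mid A,Z,X)\succeq cI_d$ and $\E[\One{A\le\tau}\omega(A,Z,X)^2]$ is of order $B_n$. Let $\chi^2_{d,1-\alpha}$ be the $(1-\alpha)$-quantile of the $\chi^2_d$ law.

\begin{theorem}\label{thm:cov}
Under Assumption~\ref{asm:reg}, $\sqrt n\,\hat\Sigma^{-1/2}\{\hat h(\beta)-h(\beta,P_n)\}$ converges in distribution to $N(0,I_d)$ along every sequence $P_n\in\mathcal P_n$. Consequently,
\[\sup_{P\in\mathcal P_n}\Big|\PP_P\Big(n\big|\hat\Sigma^{-1/2}\{\hat h(\beta)-h(\beta,P)\}\big|^2\le\chi^2_{d,1-\alpha}\Big)-(1-\alpha)\Big|\to0.\]
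\end{theorem}

\subsection{Inference on the counterfactual functional}\label{sec:func}

Inverting the test of $h(\beta,P)=0$ gives the confidence set
\[\widehat{\mathcal C}=\big\{\beta:\ n|\hat\Sigma(\beta)^{-1/2}\hat h(\beta)|^2\le\chi^2_{d,1-\alpha}\big\}.\]
Because $B_n$ may diverge, the same set also handles a fixed cap on a continuous dose.

\begin{corollary}\label{cor:ci}
\begin{enumerate}
\item[(i)] If Assumption~\ref{asm:reg} holds at $\beta=\beta^*$, then $\PP(\beta^*\in\widehat{\mathcal C})\to1-\alpha$ uniformly over $\mathcal P_n$.
\item[(ii)] Let $\nu$ be Lebesgue measure near $a_0<\tau$, and let $\beta_0$ solve $\E[M(Y^{a_0},\beta)\mid A>a_0]=0$. Take $C$ uniform on $[a_0-\ell_n,a_0+\ell_n]$, with $n\ell_n\to\infty$ and $n\ell_n^5\to0$. Suppose Assumption~\ref{asm:reg} holds at $\beta_0$ with $B_n=1/(2\ell_n)$, and $a\mapsto\E[M(Y^a,\beta_0)\One{A>a}]$ has a uniformly bounded second derivative near $a_0$. Then $\PP(\beta_0\in\widehat{\mathcal C})\to1-\alpha$ uniformly over $\mathcal P_n$.
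\end{enumerate}
\end{corollary}

\subsection{Extension: partially ordered and multivariate treatments}\label{sec:ext}

We now work within a stratum of $X$ and let $Z$ take $L$ values. Parts 1--3 of Assumption~\ref{asm:iv} are assumed at all doses. In place of Assumption~\ref{asm:miv} we require $G(a\mid z,u)=g_1(a,z)g_2(a,u)$ for all $(a,z,u)$, where $G$ is the survival function defined below. Its observable average is $S_z(a)=\E\,G(a\mid z,U)$. In each of two cases we form an observable matrix $W(a)$ with one row per instrument value.

\paragraph{Finite case.} Here $\A=\A_0$ is a finite partially ordered set with least element $0$, $G(a\mid z,u)=\PP(A\succeq a\mid z,u)$, and $\PP(A\succeq a)>0$ for all $a$. The M\"obius function $\mu$ is the inverse of the matrix $(\One{a\preceq a'})_{a,a'}$ \citep{rota1964}. Set $W_{z,a'}(a)=\mu(a,a')S_z(a')$, and let $Q_{a\mid a'}$ be the law of $Y^a$ given $A\succeq a'$.

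\paragraph{Continuous case.} Here $\A=\R^k$ and $G(a\mid z,u)=\PP(A>a\mid z,u)$, with the inequality holding in every coordinate. On an open box $\A_0$, we assume that $\PP(A>a)\ge c$ and that $G$ is $k$ times continuously differentiable in $a$, with uniformly bounded derivatives. For $J\subset[k]$, let $\nabla_J=\prod_{i\in J}(-\partial/\partial a_i)$ and $W_{z,J}(a)=\nabla_JS_z(a)$. Let $Q(\cdot\mid a)$ be the law of $Y^a$ given $A>a$.

\medskip
Call a model \emph{strictly positive} if, for all $a\in\A_0$ and all $(z,u)$, the mass or density of $A$ at $a$ given $(z,u)$ is at least $c$, and $f(\cdot\mid a,u)\ge cF_0$ for a fixed non-degenerate law $F_0$. A quantity is \emph{identified} if it is the same in all models of the relevant case that generate $P$.

\begin{theorem}\label{thm:rank}
\begin{enumerate}
\item[(i)] In the finite case, $\sum_{a'}\gamma_{a'}Q_{a\mid a'}$ is identified if the vector $\gamma$ lies in the row space of $W(a)$. If $P$ is generated by a strictly positive model, this condition is also necessary.
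\item[(ii)] In the continuous case, $Q(\cdot\mid a)$ is identified at almost every $a\in\A_0$ for which the unit vector of column $[k]$ lies in the row space of $W(a)$. If $P$ is generated by a strictly positive model and the condition fails on a set of positive measure, then two models generating $P$ have different $Q$ on a subset of positive measure.
\end{enumerate}
\end{theorem}

Let $N(a)$ be the number of $a'$ with $\mu(a,a')\neq0$.

\begin{corollary}\label{cor:levels}
Suppose $P$ is generated by a strictly positive model.
\begin{enumerate}
\item[(i)] In the finite case, the following holds for Lebesgue-almost every table $\PP(A=\cdot\mid Z=\cdot)$. If $L\ge N(a)$, then $Q_{a\mid a'}$ is identified exactly when $\mu(a,a')\ne0$. If $L<N(a)$, then no $Q_{a\mid a'}$ is identified. Moreover, $\max_aN(a)\le2$ if and only if $\A$ is totally ordered.
\item[(ii)] In the continuous case, let $Z\in\{0,1\}^k$ and $S_z(a)=S(a)\exp(-\sum_i\alpha_{i,z_i}a_i)$ on $\A_0$, with $\alpha_{i,0}\ne\alpha_{i,1}$ for all $i$. Then $Q$ is identified almost everywhere on $\A_0$ if and only if all $2^k$ values of $Z$ occur.
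\item[(iii)] Let $\A=\{0,1,\dots,k\}$ have its usual order, let $L$ be arbitrary, and draw a new dose $A^*$ from a known kernel $\pi(\cdot\mid A)$. If the law of $Y^{A^*}$ is identified, then $\pi$ is the kernel of $A\wedge C$ for some $C$ independent of $A$.
\end{enumerate}
\end{corollary}

Thus, generically, an ordered dose needs two instrument values however many levels it has. The control level needs $k+1$ values when there are $k$ unordered active treatments. A $k$-dimensional grid of doses needs $2^k$.

\section{Discussion}

We have extended the identification theorem of \citet{lee2025}, and the inference built on it, to general treatments. The cost of a richer treatment, measured in instrument values, is set by its order structure. For a scalar dose, one relevant binary instrument identifies the outcome distribution under a cap, with no restriction on effect heterogeneity. If the distribution function of the dose factorizes instead, the same results applied to $-A$ identify the effects of dose floors.

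Several questions remain. With more than two instrument values, \eqref{eq:id} imposes equality restrictions, and we do not claim that our estimator is then efficient. We have not developed inference for multivariate doses or studied the procedure numerically. Our coverage guarantees are asymptotic, so the finite-sample question also raised by \citet{lee2025} is not settled here.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

Condition on $X=x$ and drop it from the notation, so that $Z$ and $U$ are independent. For $a\le\tau$, let $G(a\mid z,u)=\PP(A>a\mid z,u)$, $S_z(a)=\E\,G(a\mid z,U)$ and $\rho(a)=\PP(A>a)$. Define
\[w(a,u)=\frac{\E\,G(a\mid Z,u)}{\rho(a)},\qquad \zeta_z(a,u)=G(a\mid z,u)-S_z(a)w(a,u).\]
Since $\rho(\tau)>0$, both functions are right-continuous in $a$, with total variation bounded uniformly in $(z,u)$. Their Stieltjes measures are carried by $\A_0$. From the definitions,
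\begin{equation}\label{eq:center}
\E\,w(a,U)=1,\qquad \E\,\zeta_z(a,U)=0,\qquad \E\,\zeta_Z(a,u)=0,\qquad\zeta_z(-\infty,u)=0.
\end{equation}
Because $S_z(a-)\ge S_z(\tau-)>0$, the formula $\Psi_z(da,du)=\zeta_z(da,u)P_U(du)/S_z(a-)$ defines a finite signed measure.

\begin{lemma}\label{lem:dec}
Under Assumption~\ref{asm:iv} alone, there is a finite signed measure $R$, not depending on $z$, such that
\[\Gamma_z(da,dy)=Q(dy\mid a)\Lambda_z(da)+R(da,dy)-\int_u f(dy\mid a,u)\,\Psi_z(da,du).\]
\end{lemma}

\begin{proof}
Apply the Stieltjes product rule to $G=S_zw+\zeta_z$:
\[\PP(A\in da\mid z,u)=-w(a,u)S_z(da)-S_z(a-)\,w(da,u)-\zeta_z(da,u).\]
Since $\Lambda_z(da)=-S_z(da)/S_z(a-)$, this gives
\[\frac{\PP(A\in da\mid z,u)}{S_z(a-)}=w(a,u)\Lambda_z(da)-w(da,u)-\frac{\zeta_z(da,u)}{S_z(a-)}.\]
Multiply by $f(dy\mid a,u)$ and integrate against $P_U$. By consistency and IV independence, the left side becomes $\Gamma_z$. The function $w(a,\cdot)$ is the density of $U$ given $A>a$ with respect to $P_U$, so ignorability gives $\E[f(dy\mid a,U)w(a,U)]=Q(dy\mid a)$. The claim follows with $R(da,dy)=-\E[f(dy\mid a,U)w(da,U)]$.
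\end{proof}

Under Assumption~\ref{asm:miv}, $\rho(a)=\E g_1(a,Z)\,\E g_2(a,U)$, so both expectations are positive and finite. Hence $S_z(a)=g_1(a,z)\E g_2(a,U)$ and $w(a,u)=g_2(a,u)/\E g_2(a,U)$, which gives $\zeta_Z(a,U)=0$ almost surely. Apply this at $\tau$ and at all rational $a<\tau$. By right-continuity, $\zeta_Z(\cdot,U)\equiv0$ almost surely. Thus $\Psi_z=0$ for almost every $z$, and Lemma~\ref{lem:dec} yields \eqref{eq:id}.

When the hazards have densities, fix a measurable set $E$ of outcomes. By \eqref{eq:id} and Fubini's theorem, for $\nu$-almost every $a$ and almost every $(z,z')$,
\[\lambda_z(a)\PP(Y\in E\mid a,z)-\lambda_{z'}(a)\PP(Y\in E\mid a,z')=Q(E\mid a)\{\lambda_z(a)-\lambda_{z'}(a)\}.\]
Where $\kappa>0$, the last factor is nonzero on a set of pairs of positive probability, so $Q(E\mid a)$ is determined. The same identity for $M$ gives \eqref{eq:line}. Finally, $h(\beta,P)=\E\int q(a,X)\PP(A>a\mid X)\kappa\,d\nu$, which proves the remaining claims.\qed

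\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Part (i).} Sufficiency is Theorem~\ref{thm:id}. For necessity, take $f(\{1\}\mid a,u)=\One{(a,u)\in E}$, with $E$ ranging over a countable generating algebra. By \eqref{eq:id} and Lemma~\ref{lem:dec}, $\Psi_z$ equals one measure $\Psi$ for almost every $z$. That is,
\[\zeta_z(da,u)P_U(du)=S_z(a-)\Psi(da,du).\]
Averaging over $z$ and using \eqref{eq:center} gives $\rho(a-)\Psi(da,du)=0$, so $\Psi=0$. Since $\zeta_z(-\infty,u)=0$, we obtain $\zeta_Z(a,U)=0$ almost surely for every $a$. This is Assumption~\ref{asm:miv} with $g_1=S$ and $g_2=w$.

\medskip
\emph{Part (ii).} Necessity is Theorem~\ref{thm:id}. Conversely, suppose \eqref{eq:id} holds for a probability kernel $Q$. We use the standard correspondence between laws and hazards \citep{gill1990}: a finite measure on $(-\infty,\tau]$, with atoms smaller than one before $\tau$ and at most one at $\tau$, is the hazard measure of a unique law on $(-\infty,\tau]\cup\{\infty\}$.

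Let $z^*(a)$ be the first minimizer over $z$ of the density of $\Lambda_z$ with respect to $\sum_{z'}\Lambda_{z'}$. Put
\[\Lambda_*(da)=\sum_z\One{z^*(a)=z}\Lambda_z(da),\qquad H(dy\mid a)=\PP(Y\in dy\mid A=a,Z=z^*(a)).\]
Then $\Lambda_*\le\Lambda_z$ for all $z$. Restrict \eqref{eq:id} to $\{a:z^*(a)=z'\}$ and sum over $z'$ to get
\begin{equation}\label{eq:split}
\Gamma_z(da,dy)=H(dy\mid a)\Lambda_*(da)+Q(dy\mid a)(\Lambda_z-\Lambda_*)(da).
\end{equation}
By positivity, each $\Lambda_z$ is finite with atoms smaller than one before $\tau$, and $\Lambda_*(\{\tau\})<1$. Hence $\sup_a\Lambda_*(\{a\})<1$, and
\[\Lambda^V_z(da)=\frac{(\Lambda_z-\Lambda_*)(da)}{1-\Lambda_*(\{a\})}\]
is a hazard measure.

Draw $U$ with hazard $\Lambda_*$. Independently, draw $Z$ from its observed law and $V$ given $Z=z$ with hazard $\Lambda_z^V$. Let $f(\cdot\mid a,u)$ equal $Q(\cdot\mid a)$ for $a<u$ and $H(\cdot\mid a)$ otherwise, and generate $(Y^a)_{a\in\A_0}$ from $f$ with independent noise. If $U\wedge V\le\tau$, set $A=U\wedge V$ and $Y=Y^A$. Otherwise draw $(A,Y)$ from $P(\cdot\mid A>\tau,Z)$ with fresh noise.

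For $a\le\tau$ we have $\PP(A>a\mid Z,U)=\PP(V>a\mid Z)\One{U>a}$, so Assumption~\ref{asm:miv} holds. Since $A>a$ implies $U>a$, the counterfactual kernel is $Q$. Now split $\{A\in da\}$ into $\{U\in da,V\ge a\}$ and $\{V\in da,U>a\}$, and divide by $\PP(U\ge a)\PP(V\ge a\mid z)$. The measure $\Gamma_z$ of the constructed model is therefore
\[H(dy\mid a)\Lambda_*(da)+Q(dy\mid a)\big(1-\Lambda_*(\{a\})\big)\Lambda^V_z(da),\]
which is \eqref{eq:split}. This measure determines the law of $(A,Y)$ on $\{A\le\tau\}$ given $Z=z$, so the model generates $P$. The construction uses only Radon--Nikodym derivatives, conditional laws and product integrals, all of which have versions jointly measurable in $x$. It therefore also applies with covariates.

\medskip
\emph{Part (iii).} Let $\Delta=\Lambda_1-\Lambda_0$ and $\Psi=\Psi_0-\Psi_1$. The proof of (i) shows that $\Psi\ne0$, and \eqref{eq:center} shows that its $a$-marginal vanishes. Let $s=d\Psi/d|\Psi|\in\{-1,1\}$, and let $\psi\neq0$ be the $a$-marginal of $|\Psi|$. Take $f(\{1\}\mid a,u)=\frac12+\eps(a)s(a,u)$ with $0\le\eps(a)\le\frac12$. Lemma~\ref{lem:dec} gives
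\[(\Gamma_1-\Gamma_0)(da,\{1\})=Q(\{1\}\mid a)\Delta(da)+\eps(a)\psi(da),\qquad |Q(\{1\}\mid a)-\tfrac12|\le\eps(a).\]
The choice $\eps\equiv\frac12$ shows that $\psi\ll\Lambda_0+\Lambda_1\ll|\Delta|$. Write $\psi(da)=j(a)\Delta(da)$, and choose $K$ such that $E=\{0<|j|\le K\}$ has positive $|\Delta|$-measure.

Now take $\eps(a)=\One{a\in E}/(2+2K)$. Then $Q'(\{1\}\mid a)=Q(\{1\}\mid a)+\eps(a)j(a)$ lies in $[0,1]$, and the observed law satisfies \eqref{eq:id} with $Q'$. By (ii), it is generated by an MIV model with kernel $Q'$, which differs from $Q$ on $E$.\qed

\subsection{Proof of Theorem~\ref{thm:eif}}

By the definition of the hazard, for bounded $g$,
\begin{equation}\label{eq:comp}
\E[\One{A\le\tau}\kappa(A,X)g(A,Z,X)]=\langle\lambda_Zg\rangle.
\end{equation}
By the definitions of $e$ and $b$, for bounded $g(a,X)$,
\begin{equation}\label{eq:bal}
\langle(T-e)g\rangle=0,\qquad\langle b(T-e)\lambda_Zg\rangle=\E\int\One{A>a}g\kappa\,d\nu.
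\end{equation}
By \eqref{eq:bal}, the first term of $\phi(\beta,O,\bar\eta)$ has mean $h+\langle b(T-e)\lambda_Z(\bar q-q)\rangle$. By \eqref{eq:comp} and \eqref{eq:line}, the other two terms together have mean
\[\big\langle\bar b(T-\bar e)\{\lambda_Z(m_Z-\bar q)-\bar r\}\big\rangle=-\big\langle\bar b(T-\bar e)\{\lambda_Z(\bar q-q)+\bar r-r\}\big\rangle.\]
Write $T-\bar e=(T-e)-(\bar e-e)$ and use $\langle\bar b(T-e)(\bar r-r)\rangle=0$. Adding the two means gives \eqref{eq:rem}.

Now let $Z$ be binary. For any law with $\lambda_1\ne\lambda_0$, the two equations \eqref{eq:line} define $q$ and $r$. Thus \eqref{eq:rem} holds for the functional \eqref{eq:wald} even outside the MIV model. Let $dP_t=(1+ts)\,dP$, with $s$ bounded and of mean zero. Every conditional law under $P_t$ has density $1+O(t)$ with respect to its counterpart under $P$, uniformly. Hence $\lambda_z$, $\lambda_zm_z$, $e$ and $\PP(A>a\mid A\ge a,X)$ change by $O(t)$ uniformly. The denominators in $\eta$ are $\lambda_1-\lambda_0$ and $e(1-e)(\lambda_1-\lambda_0)$, so $\eta_t-\eta=O(t)$ uniformly.

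Apply \eqref{eq:rem} under $P_t$ with $\bar\eta=\eta$:
\[h(\beta,P_t)=\E_{P_t}\phi(\beta,O,\eta)+O(t^2)=h(\beta,P)+t\,\E[(\phi-h)s]+O(t^2).\]
So $\phi-h$ is a gradient. The scores $s$ are dense in the mean-zero subspace of $L^2(P)$, so it is the efficient influence function.

Under the last condition of the theorem, for small $|t|$,
\[\operatorname{sign}(\lambda_1-\lambda_0)\,(\Gamma_{1,t}-\Gamma_{0,t})\ge|\lambda_1-\lambda_0|\,Q\,\nu-O(|t|)(\Gamma_0+\Gamma_1)\ge0.\]
Disintegrating this nonnegative measure over $a$ gives a probability kernel that satisfies \eqref{eq:id} under $P_t$. By Theorem~\ref{thm:sharp}(ii), $P_t$ is generated by an MIV model. The MIV model therefore has the same tangent space.\qed

\subsection{Proof of Theorem~\ref{thm:cov} and Corollary~\ref{cor:ci}}

Fix a sequence $P_n$ and abbreviate $\phi(\bar\eta)=\phi(\beta,O,\bar\eta)$. The true $\eta$ is bounded by part 1 of Assumption~\ref{asm:reg} and \eqref{eq:line}. Since $\kappa\,d\nu$ is a probability measure, Jensen's inequality controls the two integrals in \eqref{eq:score}. The middle term is controlled by \eqref{eq:comp} and $\kappa^2\le B_n\kappa$. For bounded $\bar\eta$ this gives
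\begin{equation}\label{eq:l2}
|\phi(\eta)|\lesssim B_n,\qquad\E|\phi(\eta)|^2\lesssim B_n,\qquad\E|\phi(\bar\eta)-\phi(\eta)|^2\lesssim B_n\|\bar\eta-\eta\|^2.
\end{equation}

Write $\phi_i=\phi(\beta,O_i,\eta)$, and condition on the training data of one fold. The average of $\hat\phi_i-\phi_i$ over that fold has mean $o_P(\sqrt{B_n/n})$ by \eqref{eq:rem}, and variance $o_P(B_n/n)$ by \eqref{eq:l2}. The conditional Chebyshev and Markov inequalities give
\begin{equation}\label{eq:lin}
\hat h-h=\frac1n\sum_i(\phi_i-h)+o_P(\sqrt{B_n/n}),\qquad\frac1n\sum_i|\hat\phi_i-\phi_i|^2=o_P(B_n).
\end{equation}

The vectors $\xi_i=B_n^{-1/2}(\phi_i-h)$ have a covariance matrix $\Omega_n$ with eigenvalues bounded above and away from zero. They satisfy $|\xi_i|\lesssim\sqrt{B_n}=o(\sqrt n)$. By Lindeberg's theorem, $(n\Omega_n)^{-1/2}\sum_i\xi_i$ converges to $N(0,I_d)$. Also $\E|\xi_i|^4\lesssim B_n=o(n)$, so their sample covariance is $\Omega_n+o_P(1)$. By \eqref{eq:lin} and the Cauchy--Schwarz inequality, $\hat\Sigma/B_n=\Omega_n+o_P(1)$. Slutsky's theorem gives the normal limit. Uniformity follows because the sequence $P_n$ was arbitrary.

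Part (i) of the corollary follows from $h(\beta^*,P)=0$. For part (ii), a Taylor expansion over the symmetric window gives $h(\beta_0,P)=O(\ell_n^2)$. This is $o(\sqrt{B_n/n})$ because $n\ell_n^5\to0$, so replacing $h(\beta_0,P)$ by zero does not change the limit.\qed

\subsection{Proof of Theorem~\ref{thm:rank}}

On $\A_0$ we again have $G=S_zw$, where $w(a,u)=\E G(a\mid Z,u)/\E G(a\mid Z,U)$ and $\E\,w(a,U)=1$. Let $j$ index the columns of $W(a)$. The mass or density of $A$ at $a$ given $(z,u)$ equals $\sum_jW_{z,j}(a)v_j(a,u)$. In the finite case this is M\"obius inversion, with $v_{a'}(a,u)=w(a',u)$. In the continuous case it is the Leibniz rule for $\nabla_{[k]}(S_zw)$, with $v_J=\nabla_{[k]\setminus J}w$. The observed joint mass or density is therefore
\begin{equation}\label{eq:system}
p(a,dy\mid z)=\sum_jW_{z,j}(a)\,\theta_j(a,dy),\qquad\theta_j(a,dy)=\E[f(dy\mid a,U)v_j(a,U)].
\end{equation}
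We have $\theta_{a'}=Q_{a\mid a'}$ in the finite case and $\theta_{[k]}=Q$ in the continuous case. Taking linear combinations over $z$ proves both sufficiency claims.

For necessity, start from a strictly positive model. Fix a nonzero signed measure $\sigma$ of total mass zero with $|\sigma|\le F_0$. Let $t(a)\in\ker W(a)$ be bounded and measurable. In the continuous case, let it vanish outside a compact box $\A_1\subset\A_0$. We construct a model with the same $S_z$ in which $\theta_j$ is replaced by $\theta_j+\eps't_j(a)\sigma$, for some $\eps'>0$.

Enlarge the confounder to $(U,\xi)$, where the $\xi_l$ are independent random signs, independent of $(Z,U)$. Set
\[G'(a\mid z,u,\xi)=G(a\mid z,u)+\eps S_z(a)\sum_l\xi_l\chi_l(a).\]
In the finite case, take $\chi_l(a)=\One{a=l}$ for $l\in\A\setminus\{0\}$. In the continuous case, take $\chi_K(a)=\chi(a)\prod_{i\in K}a_i$ for $K\subset[k]$, where $\chi$ is smooth, compactly supported in $\A_0$, and equal to one near $\A_1$.

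In both cases the mass or density of $A$ changes by $O(\eps)$ uniformly on $\A_0$, and its law is unchanged elsewhere. The total mass remains one. In the finite case this is because $G'(0\mid\cdot)=1$. In the continuous case it is because each added density $\nabla_{[k]}(S_z\chi_K)$ integrates to zero. By strict positivity, $G'$ is a survival function for small $\eps>0$. It still factorizes, it retains the required smoothness, and its average is still $S_z$.

We now perturb the outcome kernel. In the finite case, $v'_0=1$ and $v'_l=v_l+\eps\xi_l$ for $l\ne0$. Put
\[f'=f+\eps'\Big\{t_0(a)+\eps^{-1}\sum_{l\ne0}\big(t_l(a)-t_0(a)\big)\xi_l\Big\}\sigma.\]
In the continuous case, $v'=v+\eps\,\Xi(a)\xi$, with $\Xi_{J,K}=\nabla_{[k]\setminus J}\chi_K$. On $\A_1$ this entry is zero unless $[k]\setminus J\subset K$, and it is $\pm1$ when $K=[k]\setminus J$. So $\Xi$ is triangular after reordering, and it has a bounded inverse on $\A_1$. Put $f'=f$ outside $\A_1$, and on $\A_1$ put
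\[f'=f+\eps'\eps^{-1}\{\xi^\top\Xi(a)^{-1}t(a)\}\,\sigma.\]
For small $\eps'$, $f'$ is a probability kernel. Using $\E\xi=0$, $\E\xi\xi^\top=I$ and $\E\,w(a,U)=1$, we obtain in both cases
\[\E[f'v'_j]=\theta_j+\eps't_j(a)\sigma.\]
Since $W(a)t(a)=0$, equation \eqref{eq:system} shows that the observed law is unchanged.

For (i), let $t$ be the projection of $\gamma$ on $\ker W(a)$ at the given dose, and zero at all other doses. If $\gamma$ is not in the row space, the target changes by $\eps'|t(a)|^2\sigma\ne0$. For (ii), choose $\A_1$ to meet the set where the condition fails in positive measure. On $\A_1$, let $t(a)$ be the projection of the unit vector of column $[k]$ on $\ker W(a)$. Then $t_{[k]}(a)=|t(a)|^2>0$ on that intersection, so $Q$ changes there.\qed

\subsection{Proof of Corollary~\ref{cor:levels}}

\emph{Part (i).} The numbers $S_z(a')$ for $a'\ne0$ are affine coordinates for the table, and $S_z(0)=1$. Every maximal minor of the $L\times N(a)$ matrix of nonzero columns of $W(a)$ is therefore a nonzero polynomial. For almost every table, none of these minors vanishes.

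If $L\ge N(a)$, the nonzero columns are linearly independent, and the row space consists of all vectors supported on them. If $L<N(a)$, every column is a linear combination of the others, so the row space contains no coordinate unit vector. Theorem~\ref{thm:rank} gives the first two claims.

Finally, $\mu(a,a)=1$, and $\mu(a,a')=-1$ for every immediate successor $a'$ of $a$. If $N\le2$, each element has at most one immediate successor. Every element is reached from $0$ through immediate successors, so the order is total. Conversely, in a total order all other values of $\mu$ vanish.

\medskip
\emph{Part (ii).} Form $W(a)$ with all $2^k$ rows. By the Leibniz rule, after a positive rescaling of its rows it equals $\Theta\Pi$, where
\[\Theta_{z,K}=\prod_{i\in K}\alpha_{i,z_i},\qquad\Pi_{K,J}=\One{K\subset J}\nabla_{J\setminus K}S(a).\]
The matrix $\Theta$ is a Kronecker product of invertible $2\times2$ matrices. The matrix $\Pi$ is triangular with diagonal $S(a)>0$, and its row $[k]$ is $S(a)$ times the unit vector of column $[k]$. Hence exactly one combination of the rescaled rows gives that unit vector. Its coefficients are
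\[\frac1{S(a)}\prod_{i=1}^k\frac{2z_i-1}{\alpha_{i,1}-\alpha_{i,0}}.\]
All of them are nonzero, so every row is needed. Now apply Theorem~\ref{thm:rank}(ii).

\medskip
\emph{Part (iii).} Set $\pi(a\mid-1)=0$. By summation by parts, the law of $Y^{A^*}$ is
\[\sum_a\sum_{a'}\{\pi(a\mid a')-\pi(a\mid a'-1)\}\,\PP(A\ge a')\,Q_{a\mid a'}.\]
The perturbation in the proof of Theorem~\ref{thm:rank}(i) changes $Q_{a\mid\cdot}$ at a single dose $a$. Identification therefore forces the coefficient vector at each $a$ into the row space of $W(a)$, whose vectors are supported on $\{a,a+1\}$. Thus $\pi(a\mid a')=0$ for $a'<a$, and $\pi(a\mid a')=\pi(a\mid k)$ for $a'>a$. The remaining mass of $\pi(\cdot\mid a')$ sits at $a'$. This is the kernel of $A\wedge C$ with $C\sim\pi(\cdot\mid k)$.\qed

\end{document}
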